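# Controlling Worldviews Without a Secret Coin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ba, Dmitriev, Hang, and Papazyan (2025) give conditions under which a sender who withholds verifiable evidence almost surely convinces an agent that she is unbiased and that an inferior project is better. Their sender flips secret coins forever. This paper keeps their conditions, including the agent's knowledge of the suspected strategy, but allows the sender only finitely many secret random bits. Apart from one knife-edge case, there are exactly three regimes. If the reports she imitates have at least as much Shannon entropy as her evidence, every strategy fails almost surely. If they have less, but some outcome she censors is more frequent than an unbiased sender's silence, then failure probability $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ bits. Otherwise, finitely many bits give success with probability one. With any finite number of outcomes, certainty is governed, up to equality cases, by all Rényi entropies of order at least one.

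Keywords: misspecified learning, model switching, verifiable information, pure strategies, entropy, majorization.

## 1 Introduction

A common response to suspected bias is to ask for the rules. Editors are asked for their guidelines, and platforms for their code. The hope is that a listener who knows exactly how evidence would be filtered can tell whether it is being filtered.

Ba, Dmitriev, Hang, and Papazyan (2025), henceforth BDHP, show that this hope can fail. Their agent compares two models of a sender. One describes her selective sharing correctly, and the other says that she shares everything she sees. If she imitates an unbiased sender in a sufficiently plausible false state, the agent almost surely ends up with the wrong model and the wrong action. However, one part of the rule stays hidden from him: an endless sequence of private coin flips decides which signals are suppressed.

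Does the result survive when the sender's supply of secret randomness is finite? This restriction covers every deterministic rule, however history-dependent, and every algorithm run from a finite secret seed.

The answer depends on how unpredictable her evidence is. Signals that she withholds are secret, so she can reuse them in place of coins. Proposition 1 determines when this is enough. Under BDHP's conditions, and excluding one knife-edge case, persuasion with probability near one is possible exactly when her evidence has more entropy than the reports she imitates. Otherwise it has probability zero. Certainty takes one further condition: an unbiased sender must be silent at least as often as each censored outcome arrives. When both conditions hold, a finite seed recovers BDHP's conclusion with no extra demand on the prior.

These limits change the economics of the model. In BDHP's leading numerical example, the probability of success falls from one to zero. A sender who sees every outcome cannot pass as unbiased unless she withholds more than half of them, however small her lie. A sender who sees at most half of the outcomes keeps BDHP's guarantee in full. Thus better information can hurt the sender. An extreme lie can also be certain to work when a moderate one is certain to fail.

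Proposition 2 treats projects with finitely many outcomes, where the two conditions are replaced by a family of Rényi entropy comparisons. Proposition 3 finds the threshold rate of fresh randomness for a sender whose evidence has too little entropy.

**Related Literature** The model is BDHP's, and the switching rule comes from Ba (2024). Gao (2023) and Bird and Frug (2025) also study the selection of large amounts of hard evidence. Shannon entropy is a familiar constraint on players with limited randomness in repeated zero-sum games (Neyman and Okada, 2000; Gossner and Vieille, 2002; Valizadeh and Gohari, 2019). Those papers concern average payoffs, for which a vanishing fraction of errors is harmless. Here the likelihood ratio of the entire infinite history must stay bounded.

Two results are mathematically closest. First, Ball (2005) and Quas and Soo (2016) turn one i.i.d. process into a lower-entropy one by a deterministic map that respects a coordinatewise order. Their maps may look at the future. Second, Yu and Tan (2019, Theorem 4) show that Rényi entropies of order at least one determine when one i.i.d. block can simulate another with maximal likelihood ratio near one. Their simulator sees the whole block before speaking and may output anything. The main technical contribution here is that the same strict inequalities suffice for a sender who must report immediately, can only erase, and must meet the bound at all dates with one rule.

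The proofs borrow several ideas. Lemma 2(b) uses a random code and a cascade martingale in the style of Kahane and Peyrière (1976). The function in Lemma 3 is a catalyst for majorization, as studied by Aubrun and Nechita (2008). Its construction adapts the smoothing arguments of Pomatto et al. (2020) and Mu et al. (2024). Sorting probabilities and filling bins greedily is standard in block simulation. Lemma 4 gives a version that respects verifiability and can be repeated forever.

## 2 Model

### 2.1 Preliminaries

**Objective environment** Two Bernoulli arms $a_1,a_2$ have success rates drawn independently from a full-support prior $p$ on a finite set $\mathcal M\subset(0,1)$. The true rates are $\mu_1^*>\mu_2^*$. Sender knows them and Agent does not. Outcomes are independent across arms and periods.

**Signals** In every period, Agent sees the outcome of $a_1$, and Sender sees that of $a_2$ with probability $\gamma\in(0,1]$. Her *evidence* $e_t\in\{s,f,\varnothing\}$ is a success, a failure, or nothing. When $a_2$ has rate $\mu$, the evidence is i.i.d. with law
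$$r^\mu=\big(\gamma\mu,\ \gamma(1-\mu),\ 1-\gamma\big).$$
She sends a *report* $y_t\in\{e_t,\varnothing\}$. Superscripts denote histories, so $e^t=(e_1,\dots,e_t)$.

**Strategies** A *$k$-bit strategy* draws a secret seed $\xi$ uniformly from $\{0,1\}^k$, once, and reports $y_t=\sigma_t(\xi,e^t)$ for deterministic functions $\sigma_t$. A *finite-seed* strategy is a $k$-bit strategy for some $k$. It is *pure* if $k=0$.

**Subjective models** Model $m_b$ says, correctly, that Sender uses $\sigma$. Let $P_\mu$ be the resulting law of the reports when $a_2$ has rate $\mu$. Model $m_{ub}$ says that she sees the outcome with probability $\hat\gamma\in(0,\gamma)$ and always shares it. Its law $Q_\mu$ makes the reports i.i.d. with distribution
$$q^\mu=\big(\hat\gamma\mu,\ \hat\gamma(1-\mu),\ 1-\hat\gamma\big).$$

**Model switching** The data on $a_1$ cancel from the Bayes factor, which equals
$$\mathrm{CLR}_t=\frac{\sum_{\mu}p(\mu)P_\mu(y^t)}{\sum_{\mu}p(\mu)Q_\mu(y^t)}.$$
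Fix $\alpha\ge1$. Agent starts with either model. He moves to $m_{ub}$ when $\mathrm{CLR}_t<1/\alpha$ and to $m_b$ when $\mathrm{CLR}_t>\alpha$. He chooses an arm with the highest posterior mean under his current model.

**Sender's objective** Fix a target $\hat\mu\in\mathcal M$ with $\hat\mu>\mu_1^*$. Write $r=r^{\mu_2^*}$, $q=q^{\hat\mu}$, $P=P_{\mu_2^*}$, and $Q=Q_{\hat\mu}$.

**Definition 1.** Agent is *converted* if he eventually always uses $m_{ub}$ and $a_2$, and his posterior about $a_2$ under $m_{ub}$ converges to the point mass on $\hat\mu$.

Unless stated otherwise, I maintain the hypotheses of BDHP's Proposition 2(iv).

**Assumption 1.** The target is *feasible*: $q_e\le r_e$ for every $e\ne\varnothing$. It is also *plausible*:
$$R:=\frac{p(\hat\mu)}{\alpha\,p(\mu_2^*)}>1.$$

### 2.2 Discussion of the Model

**Public randomness.** Sender could also condition on public coins or on the outcomes of $a_1$. Fixing their realization leaves a $k$-bit strategy with the Bayes factor above. Every impossibility result and lower bound below therefore covers such strategies too.

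**Agent's sophistication.** As in BDHP, Agent computes likelihoods exactly and draws no inference from Sender's choice of $\sigma$. Against a computationally bounded agent, pseudorandomness could change the answer (compare Budinich and Fortnow, 2011). I make no claim that the strategies below are computationally efficient.

**Worldviews and actions.** The results concern adoption of the false model. An agent who keeps $m_b$ may still choose $a_2$ if he is told too little to learn its rate.

## 3 Analysis

The benchmark is a sender with unlimited secret randomness.

**Remark 1** (BDHP, Propositions 1 and 2). If Sender shares each outcome $e$ independently with probability $q_e/r_e$, then $P=Q$ and Agent is converted almost surely.

Let $\varepsilon_k$ be the infimum, over $k$-bit strategies, of the probability that Agent is not converted. Let $H(v)=-\sum_iv_i\log v_i$ denote Shannon entropy. Logarithms are natural, except that numerical entropies are given in bits. Finally, let
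$$J=\{e\ne\varnothing:q_e<r_e\}$$
be the set of *censored* outcomes. It is nonempty because $\hat\gamma<\gamma$.

### 3.1 Environment: Successes and Failures

**Proposition 1.** *Under Assumption 1, the following statements hold.*

(i) *If $H(q)\ge H(r)$ and $q$ is not a rearrangement of $r$, every finite-seed strategy converts Agent with probability zero.*

(ii) *If $H(q)<H(r)$ and $r_e>1-\hat\gamma$ for some $e\in J$, no finite-seed strategy converts Agent almost surely. There are constants $c,C>0$ such that $2^{-Ck}\le\varepsilon_k\le2^{-ck}$ for all large $k$.*

(iii) *If $H(q)<H(r)$ and $r_e\le1-\hat\gamma$ for all $e\in J$, some finite-seed strategy converts Agent almost surely. A pure strategy does so whenever $R$ exceeds a constant that depends only on $r$ and $q$.*

Part (i) comes from comparing two explanations of the reports. Under $m_b$, it is enough to explain the seed and the evidence, at a cost of about $tH(r)$ in log-likelihood. Under $m_{ub}$, the cost is about $tH(q)$. When the second is larger, the correct model wins.

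The obstacle in part (ii) is a long run of one censored outcome. Whether Sender shares or hides each occurrence, her report is less likely under $m_{ub}$ than the outcome is in truth. The seed pays for a run only up to a length proportional to $k$.

Part (iii) says that there is no other obstacle. Each report history pools many private histories, and their total probability must never much exceed what $m_{ub}$ assigns to those reports. Controlling the total alone is not enough, because a pool made of a few likely histories cannot be divided accurately later. The strategy therefore also limits how much of each pool sits in large pieces. It discloses an outcome whenever doing so respects these limits. The entropy condition ensures that the withheld histories then respect them too.

**Corollary 1.**

(a) *Suppose $\gamma=1$ and $\hat\gamma\ge\min\{\mu_2^*,1-\mu_2^*\}$. For every prior, every $\alpha$, and every finite-seed strategy, $\mathrm{CLR}_t\to\infty$ almost surely. Assumption 1 is not needed.*

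(b) *Suppose $\gamma\le1/2$. For every target satisfying Assumption 1, some finite-seed strategy converts Agent almost surely.*

In the following examples, the prior is any one that makes the targets plausible.

**Example 1.** BDHP's Figure 3 has $\gamma=1$, $\hat\gamma=0.65$, $\mu_2^*=0.4$, $\mu_1^*=0.5$, and $\hat\mu=0.6$. By Corollary 1(a), Agent rejects $m_{ub}$ almost surely against any finite-seed strategy.

Now lower $\hat\gamma$ to $0.3$. With $\gamma=1$, conversion is still impossible, since $H(q)\approx1.173>0.971\approx H(r)$. With $\gamma=1/2$, the target remains feasible and conversion can be guaranteed. Raising $\gamma$ relaxes BDHP's feasibility constraint, yet here it takes Sender from certain success to certain failure.

**Example 2.** Let $\gamma=1$, $\hat\gamma=0.25$, $\mu_2^*=0.4$, and $\mu_1^*=0.5$. The targets $0.6$ and $0.9$ are both feasible. Their report entropies are about $1.05$ and $0.93$, against $H(r)\approx0.97$. The moderate lie falls under part (i) and the extreme lie under part (iii). The extreme lie is easier because its reports are more predictable.

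**Example 3.** Let $\gamma=3/4$, $\mu_2^*=2/3$, $\hat\gamma=0.52$, and $\hat\mu=12/13$. Then $r=(0.5,0.25,0.25)$ and $q=(0.48,0.04,0.48)$. We have $H(q)\approx1.20<1.5=H(r)$, but $r_s>1-\hat\gamma$. Part (ii) applies, so certainty can be approached but not reached.

### 3.2 Environment: Many Outcomes

Suppose that each arm has finitely many outcomes and that $\mathcal M$ is a finite set of full-support distributions over them. Put $r^\mu=(\gamma\mu,1-\gamma)$ and $q^\mu=(\hat\gamma\mu,1-\hat\gamma)$, and rank states by expected payoff. Everything else is unchanged.

For $1<\beta<\infty$, the Rényi entropy is $H_\beta(v)=\frac1{1-\beta}\log\sum_iv_i^\beta$. Its limits are $H_1=H$ and $H_\infty(v)=-\log\max_iv_i$.

**Proposition 2.** *Under Assumption 1, the following statements hold.*

(i) *Suppose $H_\beta(q)<H_\beta(r)$ for every $\beta\in[1,\infty]$. For each $\zeta>0$, some finite-seed strategy converts Agent almost surely and satisfies*
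$$P(y^t)\le(1+\zeta)\,Q(y^t)\qquad\text{for every }t\text{ and }y^t.$$

(ii) *If $H_\beta(q)>H_\beta(r)$ for some $\beta\in[1,\infty]$, no finite-seed strategy converts Agent almost surely.*

Given feasibility, the criterion depends only on the two lists of probabilities. It does not matter which outcome carries which probability, even though Sender can never replace one outcome by another.

**Example 4.** The intermediate orders matter as soon as there are three outcomes. Let $r=(0.42,0.42,0.08,0.08)$ and $q=(0.28,0.28,0.01,0.43)$, with silence listed last and the third outcome the worst. Both tests in Proposition 1(iii) are passed: $H(q)\approx1.618<1.634\approx H(r)$, and $0.43>0.42$. But $\sum q_i^2=0.3418<0.3656=\sum r_i^2$. Thus $H_2(q)>H_2(r)$, and certainty is impossible.

### 3.3 Environment: Sender Receives Fresh Noise

Finally, give Sender a private i.i.d. signal in each period, in addition to her seed. It is independent of everything else and has a known law $n$ with finite support.

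**Proposition 3.** *Maintain Assumption 1, with any finite number of outcomes. If $H(n)<H(q)-H(r)$, conversion has probability zero for every $k$ and every strategy. If $H(n)>H(q)-H(r)$, then $\varepsilon_k\to0$ at least exponentially fast.*

In BDHP's Figure 3, the threshold is about $0.59$ secret bits per period.

## 4 Concluding Remarks

BDHP ask for countermeasures against the control of worldviews. This paper evaluates one: denying the sender a continuing source of secret randomness. Against a sender who sees every outcome and is expected to report at least half the time, it eliminates the false model. Against one who sees at most half of the outcomes, it leaves their guarantee intact.

Several questions remain open. With two outcomes, I have not settled the case in which $q$ is a rearrangement of $r$, or found the exact exponent in Proposition 1(ii). Propositions 2 and 3 leave their equality cases undecided. I have also not treated BDHP's second environment, in which Agent observes whichever arm he chooses.

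## A Proofs

Sections A.1–A.3 allow any finite number of outcomes. Put $N=2^k$ and $\bar R=\alpha^2R$. A *private history* is a pair $(\xi,e^t)$ of positive probability. Its *weight* is its true probability, $N^{-1}\prod_{\tau\le t}r_{e_\tau}$. The set of private histories is the same in every state.

Fix $0<\delta_0<\min_{\mu\ne\mu_2^*}\|r^\mu-r\|_\infty$. A private history of length $t\ge1$ is *atypical* if the empirical law of $e^t$ is more than $\delta_0$ from $r$ in this norm. In the true state, Hoeffding's inequality makes this exponentially unlikely in $t$. In any other state, almost surely all sufficiently long histories are atypical.

### A.1 Conversion and the likelihood ratio

Let $L_t=P(y^t)/Q(y^t)$ and $L=\limsup_tL_t$. I use the standard Lebesgue decomposition along a filtration (Durrett, 2019, Section 4.3.3). The sequence $L_t$ converges in $[0,\infty]$ almost surely under both $P$ and $Q$, and
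$$P(B\cap\{L<\infty\})=\int_BL\,dQ\tag{1}$$
for every measurable set $B$ of report sequences. In particular, any $Q$-almost sure property holds $P$-almost surely on $\{L<\infty\}$. Also, the likelihood ratio of any law singular to $Q$ tends to zero $Q$-almost surely.

Call a strategy *separating* if $P_\mu\perp Q$ for all $\mu\neq\mu_2^*$.

**Lemma 1.** (a) *Conversion implies $L\le\bar R$. Hence $\Pr(\text{conversion and }y\in B)\le\bar R\,Q(B)$ for every $B$.*

(b) *Under a separating strategy, conversion occurs almost surely on $\{L<R\}$.*

*Proof.* (a) Let $\pi_t$ be the posterior probability of $\hat\mu$ under $m_{ub}$. Keeping only the true state in the numerator of the Bayes factor gives
$$\mathrm{CLR}_t\ge\frac{p(\mu_2^*)}{p(\hat\mu)}L_t\pi_t.$$
Under conversion, $\pi_t\to1$ and eventually $\mathrm{CLR}_t\le\alpha$. So $L\le\bar R$, and (1) gives the second claim.

(b) Under $Q$, almost surely $Q_\mu(y^t)/Q(y^t)\to0$ for $\mu\ne\hat\mu$, and $P_\mu(y^t)/Q(y^t)\to0$ for $\mu\ne\mu_2^*$. The same holds $P$-almost surely on $\{L<R\}$. On that event, $\pi_t\to1$ and $\mathrm{CLR}_t\to Lp(\mu_2^*)/p(\hat\mu)<1/\alpha$. Agent learns $\mu_1^*$ from his own data, so he eventually always chooses $a_2$. ∎

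### A.2 The Shannon threshold

**Lemma 2.** (a) *If a finite-seed strategy has $P(L<\infty)>0$, then $H(q)\le H(r)$. If moreover $H(q)=H(r)$, then $\sum q_i\log^2q_i=\sum r_i\log^2r_i$. This holds for any $\hat\mu\in\mathcal M$, without Assumption 1.*

(b) *Under Assumption 1, if $H(q)<H(r)$, then $\varepsilon_k\le C2^{-ck}$ for some $c,C>0$.*

*Proof.* (a) The probability $P(y^t)$ is at least the weight of the realized private history. Therefore
$$\sum_{\tau\le t}\log r_{e_\tau}\le\sum_{\tau\le t}\log q_{y_\tau}+\log L_t+\log N.\tag{2}$$
On $\{L<\infty\}$, the last two terms are bounded above. Almost surely on this event, both sums obey the limit laws for i.i.d. sequences, by (1). Dividing (2) by $t$ gives $-H(r)\le-H(q)$.

Suppose the entropies are equal. Let $V_r$ be the variance of $\log r_e$ under $r$, and define $V_q$ likewise. Add $tH(r)$ to both sides of (2) and divide by $\sqrt{2t\log\log t}$. By the law of the iterated logarithm, upper limits give $\sqrt{V_r}\le\sqrt{V_q}$, and lower limits give $-\sqrt{V_r}\le-\sqrt{V_q}$. So $V_r=V_q$, which proves the claim.

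(b) Let $\kappa(y\mid e)$ be the reporting rule in Remark 1, so that $\sum_er_e\kappa(y\mid e)=q_y$. Choose a strategy at random by drawing every value $\sigma_t(\xi,e^t)$ independently from $\kappa(\cdot\mid e_t)$. Independently, draw a sequence $Y$ from $Q$.

For a private history $i$ of length $t$, let $z_i$ be its weight divided by $Q(Y^t)$ if it generates $Y^t$, and zero otherwise. Evaluated at $Y$, we have $L_0=1$, $L_t=\sum_iz_i$, and
$$L_{t+1}-L_t=\sum_iz_i(X_i-1),\qquad X_i=\frac{\sum_er_e\mathbf 1\{\sigma_{t+1}(i,e)=Y_{t+1}\}}{q_{Y_{t+1}}}.$$
Given $Y$ and $\sigma_1,\dots,\sigma_t$, the $X_i$ are independent with mean one, and $|X_i-1|\le b:=1/\min_yq_y$.

For independent centered variables and $1\le\beta\le2$, von Bahr and Esseen (1965) prove that $\mathbb E|\sum Z_i|^\beta\le2\sum\mathbb E|Z_i|^\beta$. Thus
$$\mathbb E|L_{t+1}-L_t|^\beta\le2b^\beta\,\mathbb E\sum_iz_i^\beta=2b^\beta N^{1-\beta}\phi(\beta)^t,$$
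where $\phi(\beta)=\sum_{e,y}\kappa(y\mid e)\,r_e^\beta q_y^{1-\beta}$. Now $\phi(1)=1$ and $\phi'(1)=H(q)-H(r)<0$. Fix $\beta\in(1,2]$ with $\phi(\beta)<1$. Summing the $\beta$-norms of the increments gives
$$\sup_t\mathbb E|L_t-1|\le C_0N^{-c},\qquad c=(\beta-1)/\beta,$$
with $C_0$ independent of $N$.

For a fixed strategy, $\frac12\mathbb E_Q|L_t-1|$ increases to the total variation distance $\|P-Q\|$. By monotone convergence, some realization of $\sigma$ has $\|P-Q\|\le C_0N^{-c}$. Fix it. It is a $k$-bit strategy.

Modify it to stay silent forever once the private history is atypical at some date $t\ge T$. For large $T$, the modified strategy has $\|P-Q\|\le2C_0N^{-c}$. In every other state it is eventually silent, which is a $Q$-null event, so it is separating.

For this strategy, let $B=\{L\ge R\}$. By (1), $Q(B)\le P(B)/R$. Hence $(1-1/R)P(B)\le2C_0N^{-c}$, and Lemma 1(b) finishes the proof. ∎

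### A.3 A strategy that never fails

For $x\ge0$ and $\beta>0$, define
$$D(x)=\sum_y(q_y-x)^+-\sum_e(r_e-x)^+,\qquad F(\beta)=\int_0^1D(x)\,x^{\beta-2}\,dx.$$
Both sums include $\varnothing$. Since $D$ is Lipschitz and $D(0)=0$, the function $F$ is smooth. Integrating term by term for $\beta>1$, and then letting $\beta\downarrow1$, gives
$$\beta(\beta-1)F(\beta)=\sum_yq_y^\beta-\sum_er_e^\beta\quad(\beta\ge1),\qquad F(1)=H(r)-H(q).\tag{3}$$

This section assumes feasibility and the following condition.

**Condition E.** First, $F(\beta)>0$ for all $\beta\ge1$. Second, there are $j\in J\cup\{\varnothing\}$ and $\underline x\in(0,q_j)$ such that $D(x)=(q_j-x)^+$ for all $x\ge\underline x$, and $q_e\le\underline x$ for all $e\in J\setminus\{j\}$.

For a function $\Phi$ and $v>0$, write $\Phi_v(x)=v\Phi(x/v)$. Set $\Phi_0\equiv0$.

**Lemma 3.** *There are $K_0>0$ and a continuous nonincreasing function $\Phi$ on $[0,\infty)$, positive on $[0,1)$ and zero on $[1,\infty)$, with the following properties for all $K\ge K_0$.*

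(a) *For $e\in J$, the function $E_e=\Phi_{r_e}-\Phi_{q_e}$ is nonnegative and nonincreasing, and $KE_e(x)+x$ is nonincreasing on $(0,q_e]$.*

(b) *The function $\Delta=\sum_y\Phi_{q_y}-\sum_e\Phi_{r_e}$ satisfies*
$$K\Delta(x)\ge\sum_{e\in J}\min\{x,\,K\Phi_{q_e}(x)\}\qquad\text{for all }x>0.$$

*Proof.* **Choice of constants.** Put $\bar x=q_j$ and
$$G(x,\beta)=\int_x^{\bar x}D(u)\,u^{-2}(u/\bar x)^\beta\,du.$$
Choose $\beta_0\in(0,1)$ with $F>0$ on $[\beta_0,\infty)$. Then $G(0,\beta)=\bar x^{-\beta}F(\beta)>0$ on that range.

Let $x'=(\underline x+\bar x)/2$. For $x\le\underline x$ and $\beta>1$,
$$\bar x^\beta G(x,\beta)\ge(x')^{\beta-1}\int_{x'}^{\bar x}\frac{D(u)}u\,du-\underline x^{\beta-1}\int_0^{\underline x}\frac{|D(u)|}u\,du.$$
The first integral is positive. So there is $\beta_1>1$ with $G(\cdot,\beta_1)>0$ on $[0,\underline x]$.

The function $G$ is continuous on the compact rectangle $[0,\underline x]\times[\beta_0,\beta_1]$. Hence there is $\delta\in(0,\underline x)$ such that, on this rectangle,
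$$G(x,\beta)\ge2\delta\quad\text{whenever }x\le\delta\text{ or }\beta\ge\beta_1-\delta.\tag{4}$$
Choose $\theta>0$ so small that
$$\theta\log\frac{\bar x}\delta\le\delta\qquad\text{and}\qquad\frac\theta2\int_0^{\bar x}|D(u)|\,u^{-2}(u/\bar x)^{\beta_0}\log^2\frac{\bar x}u\,du\le\delta.\tag{5}$$

**Construction.** For $\tau\ge0$, put $\beta(\tau)=\max\{\beta_0,\beta_1-\theta\tau\}$ and $g(\tau)=\exp\int_0^\tau\beta(v)\,dv$. Define
$$\Phi(x)=\int_0^1(z-x)^+\,g\big(\log(1/z)\big)\,\frac{dz}z.$$
Since $g(\log(1/z))=O(z^{-\beta_0})$, we have $\Phi(0)<\infty$. The stated continuity, monotonicity, and support properties follow.

**Part (a).** The function $\Phi$ is convex and differentiable on $(0,\infty)$. Because $g\ge1$, it satisfies $\Phi'(v)-\Phi'(u)\ge\log(v/u)$ for $0<u<v\le1$. So
$$E_e'(x)=\Phi'(x/r_e)-\Phi'(x/q_e)$$
is nonpositive everywhere, and is at most $-\log(r_e/q_e)$ on $(0,q_e]$. Also, $E_e$ vanishes for $x\ge r_e$. Part (a) holds once $K_0\log(r_e/q_e)\ge1$ for all $e\in J$.

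**Part (b).** By the definitions,
$$\Delta(x)=\int_0^1D(x/z)\,g\big(\log(1/z)\big)\,dz.$$
For $x\ge\underline x$, Condition E gives $\Delta(x)=\Phi_{q_j}(x)$, and $\Phi_{q_e}(x)=0$ for $e\in J\setminus\{j\}$. So (b) holds there.

For $0<x<\underline x$, substitute $u=x/z$ and write $\tau=\log(\bar x/x)$ and $\ell=\log(\bar x/u)$. Then
$$\frac{\Delta(x)}{x\,g(\tau)}=\int_x^{\bar x}D(u)\,u^{-2}\,\frac{g(\tau-\ell)}{g(\tau)}\,du.$$
Since $\beta(\cdot)$ is nonincreasing and $\theta$-Lipschitz,
$$(u/\bar x)^{\beta(\tau)}\big(1-\theta\ell^2/2\big)\le\frac{g(\tau-\ell)}{g(\tau)}\le(u/\bar x)^{\beta(\tau)}.$$
By the second inequality in (5), the integral is at least $G(x,\beta(\tau))-\delta$. By the first, either $x\le\delta$ or $\beta(\tau)\ge\beta_1-\delta$. So (4) gives $\Delta(x)\ge\delta x\,g(\tau)\ge\delta x$. Part (b) holds once $K_0\delta\ge|J|$. ∎

Call a finite family of positive weights *$(K,v)$-bounded* if, for every $x>0$, its members of weight at least $x$ have total weight at most $K\Phi_v(x)$. Multiplying all weights by $\rho>0$ makes such a family $(K,\rho v)$-bounded. A member of weight $w$ has one *child* of type $e$ and weight $r_ew$ for each $e$ with $r_e>0$.

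**Lemma 4.** *Let $K\ge K_0$. The children of a $(K,v)$-bounded family can be assigned reports, each child of type $e$ receiving $e$ or $\varnothing$, so that for every $y$ the children with report $y$ form a $(K,q_yv)$-bounded family.*

*Proof.* By scaling, take $v=1$. The children of type $e$ are $(K,r_e)$-bounded. If $e$ is an outcome outside $J$, then $r_e=q_e$, and we disclose them all.

For $e\in J$, examine the children of type $e$ in decreasing order of weight, breaking ties in a fixed way. Disclose a child of weight $w$ exactly when
$$w+(\text{weight of type }e\text{ already disclosed})\le K\Phi_{q_e}(w).$$
Apply this inequality to the last disclosed child of weight at least $x$, if there is one. Since $\Phi_{q_e}$ is nonincreasing, the disclosed family is $(K,q_e)$-bounded.

Let $U_e(x)$ be the total weight of the withheld children of type $e$ whose weight is at least $x$. I claim that
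$$U_e(x)\le KE_e(x)+\min\{x,\,K\Phi_{q_e}(x)\}.\tag{6}$$
One half is immediate, since $U_e(x)\le K\Phi_{r_e}(x)=KE_e(x)+K\Phi_{q_e}(x)$.

For the other half, suppose $U_e(x)>0$, and let $w\ge x$ be the weight of the last child counted in $U_e(x)$. The children examined up to and including it have total weight at most $K\Phi_{r_e}(w)$. There are two cases.

- If $w\ge q_e$, this bound equals $KE_e(w)$, which is at most $KE_e(x)$.
- If $w<q_e$, the refusal shows that weight exceeding $K\Phi_{q_e}(w)-w$ had already been disclosed. So $U_e(x)\le KE_e(w)+w\le KE_e(x)+x$, by Lemma 3(a).

This proves (6).

The report $\varnothing$ goes to the children of type $\varnothing$ and to the withheld children. By (6), those of weight at least $x$ have total weight at most
$$K\Phi_{r_\varnothing}(x)+\sum_{e\in J}U_e(x)\le K\Phi_{q_\varnothing}(x)-K\Delta(x)+\sum_{e\in J}\min\{x,K\Phi_{q_e}(x)\}.$$
By Lemma 3(b), this is at most $K\Phi_{q_\varnothing}(x)$. ∎

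**Lemma 5.** *For every $\zeta>0$, some separating finite-seed strategy has $L_t\le1+\zeta$ at every history. Some separating pure strategy has $L_t\le C$ at every history, where $C$ depends only on $r$ and $q$.*

*Proof.* **Construction.** Take $\lambda>0$ and $N$ such that
$$K_0\lambda\,\Phi\big(1/(N\lambda)\big)\ge1.\tag{7}$$
Take $0<\eta\le q_\varnothing/2$, and set
$$\eta_t=\frac\eta{(t+1)^2},\qquad K_{t+1}=K_t+\frac{\eta_t}{q_\varnothing\Phi(1/2)},\qquad K_\infty=\lim_tK_t.$$
The *pool* of $y^t$ is the family of private histories that generate it. I define the strategy inductively so that each pool is $(K_t,\lambda Q(y^t))$-bounded. At $t=0$, the pool consists of the $N$ seeds, and the requirement is (7).

Given a pool, put $v=\lambda Q(y^t)$. Call $y^t$ *good* if the atypical members of its pool have total weight at most $\eta_tv$. If $y^t$ is good, set those members aside and give all their children the report $\varnothing$. Otherwise, set nothing aside. Apply Lemma 4 to the remaining members.

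The children of the members set aside have total weight at most $\eta_tv\le q_\varnothing v/2$. They therefore affect the bound for the report $\varnothing$ only at $x\le q_\varnothing v/2$. At such $x$, we have $\Phi_{q_\varnothing v}(x)\ge q_\varnothing v\,\Phi(1/2)$, so the increase from $K_t$ to $K_{t+1}$ covers them. This completes the induction. Letting $x\downarrow0$ in the bound for each pool yields
$$P(y^t)\le K_\infty\lambda\Phi(0)\,Q(y^t).\tag{8}$$

**Separation.** Summing over the histories that are not good gives
$$Q(y^t\text{ is not good})\le\frac{\Pr(\text{the private history at }t\text{ is atypical})}{\eta_t\lambda},$$
where the probability on the right is taken in the true state. This bound is summable in $t$.

Let $B$ be the set of report sequences that have infinitely many disclosures and whose sufficiently long prefixes are all good. By Borel–Cantelli, $Q(B)=1$. In a state $\mu\ne\mu_2^*$, the private history is almost surely atypical from some date on. If the report history is also good from some date on, Sender is eventually silent. Thus $P_\mu(B)=0$, and the strategy is separating.

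**Parameters.** For the first claim, choose $\eta$ so small that $K_\infty\le\sqrt{1+\zeta}\,K_0$, and let $\lambda=\sqrt{1+\zeta}/(K_0\Phi(0))$. Continuity of $\Phi$ at zero gives (7) for all large $N$, and (8) gives $L_t\le1+\zeta$.

For the second claim, take $N=1$, $\eta=q_\varnothing/2$, and $\lambda=\max\{2,\,1/(K_0\Phi(1/2))\}$. Then (7) holds, and the constant in (8) depends only on $r$ and $q$. ∎

### A.4 Proof of Proposition 1

**Lemma 6.** *If $r$ and $q$ have three entries, then either $D$ has one weak sign, or there is $x_0>0$ such that $(x-x_0)D(x)$ has one weak sign.*

*Proof.* For a probability vector $v$ with three entries,
$$\sum_i(v_i-x)^+=\max\{0,\ \max v-x,\ 1-\min v-2x,\ 1-3x\}.$$
Only the two middle terms depend on $v$. If both are weakly larger for the same vector, $D$ has one weak sign.

Otherwise, by symmetry, suppose the second term is larger for $q$ and the third is larger for $r$. Then $D(x)>0$ requires $\max q-x>1-\min r-2x$, and $D(x)<0$ requires the reverse. Take $x_0=1-\min r-\max q$. If this number is not positive, then $D\ge0$. ∎

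*Proof of part (i).* Suppose conversion has positive probability. By Lemmas 1(a) and 2(a), $H(q)=H(r)$ and $\sum q_i\log^2q_i=\sum r_i\log^2r_i$. Differentiating (3) twice at $\beta=1$ then shows that $F(1)=F'(1)=0$. Hence, for every $x_0>0$,
$$\int_0^1D(x)\,\frac{dx}x=0\qquad\text{and}\qquad\int_0^1D(x)\log\frac x{x_0}\,\frac{dx}x=0.$$
By Lemma 6, one of these integrands has one weak sign for a suitable $x_0$. So $D\equiv0$. The kinks of $\sum_i(v_i-x)^+$ identify the positive entries of $v$ with their multiplicities. Thus $q$ is a rearrangement of $r$, a contradiction.

*Proof of part (ii).* The upper bound is Lemma 2(b). For the lower bound, take $e\in J$ with $r_e>q_\varnothing$, and put $\rho=\max\{q_e,q_\varnothing\}<r_e$. Let $t$ be the least integer with $(r_e/\rho)^t\ge2N\bar R$.

Consider the event that the seed takes one fixed value and the first $t$ pieces of evidence all equal $e$. It has probability $r_e^t/N$. On this event the reports form one fixed string in $\{e,\varnothing\}^t$, whose $Q$-probability is at most $\rho^t$. By Lemma 1(a),
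$$\varepsilon_k\ge\frac{r_e^t}N-\bar R\rho^t\ge\frac{r_e^t}{2N}>0.$$
Since $t=O(k)$ as $k\to\infty$, the lower bound follows.

*Proof of part (iii).* I verify Condition E, starting with its second requirement. There are two cases.

- Suppose $r_e<q_\varnothing$ for all $e\in J$. Outcomes outside $J$ cancel from $D$, and $r_\varnothing<q_\varnothing$. So we may take $j=\varnothing$ and $\underline x=\max\{r_e:e\in J\cup\{\varnothing\}\}$.
- Suppose $r_j=q_\varnothing$ for some $j\in J$, and let $i$ be the other outcome. The equal entries cancel from $D$, leaving the pairs $(q_j,q_i)$ and $(r_i,r_\varnothing)$, which have the same sum. Because $H(q)<H(r)$, the first pair is strictly more unequal. Thus $\max\{q_j,q_i\}>\underline x:=\max\{r_i,r_\varnothing\}$. Since $q_i\le r_i\le\underline x$, we get $q_j>\underline x$, as required.

In both cases, $D$ is positive on $(\underline x,q_j)$ and zero beyond it. If $D\ge0$ everywhere, then $F>0$. Otherwise, its negative values lie to the left of that interval, so Lemma 6 gives $(x-x_0)D(x)\ge0$. For $\beta\ge1$, it follows that
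$$x_0^{1-\beta}F(\beta)-F(1)=\int_0^1D(x)\big[(x/x_0)^{\beta-1}-1\big]\frac{dx}x\ge0.$$
As $F(1)=H(r)-H(q)>0$, Condition E holds.

Apply Lemma 5 with $1+\zeta<R$, and then Lemma 1(b). When $R>C$, use the pure strategy of Lemma 5 instead. ∎

### A.5 Proof of Corollary 1

(a) Fix any $\mu\in\mathcal M$. If $q^\mu_e>r_e$ for some outcome $e$, then $P\perp Q_\mu$ by the law of large numbers, since Sender cannot report $e$ more often than she sees it.

Otherwise, every entry of $q^\mu$ is at most $\max r$, because $1-\hat\gamma\le\max\{\mu_2^*,1-\mu_2^*\}$. Since $r$ has only two positive entries, it majorizes $q^\mu$. Since $q^\mu$ has three, strict Schur concavity of entropy gives $H(q^\mu)>H(r)$. Lemma 2(a) again gives $P\perp Q_\mu$.

Thus $Q_\mu(y^t)/P(y^t)\to0$ almost surely for every $\mu\in\mathcal M$, and $\mathrm{CLR}_t\to\infty$.

(b) Here $r_\varnothing\ge1/2$ is the largest entry of $r$. By feasibility, $q$ is obtained by moving positive mass from the other entries to this one. Hence $H(q)<H(r)$ and $q_\varnothing>\max r$. Proposition 1(iii) applies. ∎

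### A.6 Proof of Proposition 2

(i) By (3), the inequalities at finite orders say that $F>0$ on $[1,\infty)$. The inequality at $\beta=\infty$ says that $\max q>\max r$. By feasibility, this maximum must be $q_\varnothing$. So Condition E holds with $j=\varnothing$ and $\underline x=\max r$. Reduce $\zeta$ if necessary so that $1+\zeta<R$, and apply Lemmas 5 and 1(b).

(ii) By continuity in the order, we may assume $1<\beta<\infty$. Almost-sure conversion gives $P(y^t)\le\bar RQ(y^t)$ for all $y^t$, by Lemma 1(a). Merging private histories into pools can only raise the sum of the $\beta$th powers of their weights. Therefore
$$N^{1-\beta}\Big(\sum_er_e^\beta\Big)^t\le\sum_{y^t}P(y^t)^\beta\le\bar R^\beta\Big(\sum_yq_y^\beta\Big)^t.$$
Taking $t$th roots and letting $t\to\infty$ gives $H_\beta(q)\le H_\beta(r)$, a contradiction. ∎

### A.7 Proof of Proposition 3

Include the noise $u_t$ in the private history. A period's private observation $(e,u)$ then has probability $r_en_u$, and its law has entropy $H(r)+H(n)$. Lemma 1 is unchanged.

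In (2), replace $r_{e_\tau}$ by $r_{e_\tau}n_{u_\tau}$. Dividing by $t$ shows that $P(L<\infty)>0$ requires $H(q)\le H(r)+H(n)$. Together with Lemma 1(a), this proves the first claim.

For the second, repeat the proof of Lemma 2(b), drawing the report independently from $\kappa(\cdot\mid e_t)$ at each enlarged private history. The variables $X_i$ keep their mean and their bound. The function $\phi$ becomes
$$\phi(\beta)=\sum_{e,u,y}\kappa(y\mid e)\,(r_en_u)^\beta q_y^{1-\beta},$$
with $\phi(1)=1$ and $\phi'(1)=H(q)-H(r)-H(n)<0$. The rest of that proof applies as written. ∎
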